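# When LIME for Text Data Computes Shapley Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** LIME and SHAP are two standard ways of explaining a text model, and they are understood to compute different things. For LIME, this understanding comes from the limit of infinitely many perturbed samples. We determine what LIME for text data returns, for an arbitrary bounded model, when the number $n$ of samples is at most proportional to the number $d$ of distinct words. There is a phase transition at $n=d$. For $n\le d$, the kernel has no effect to leading order, and the coefficients are the Shapley values multiplied by $n/d$. For $n>d$, they follow an explicit curve of semivalues, which joins the Shapley value to the known large-sample limit. We find the worst-case error of a single run up to logarithmic factors, from polylogarithmic $n$ through the transition.

## 1 Introduction

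Language models now process documents containing thousands of words, and every call to such a model is costly. A user who explains a prediction by perturbing the input may afford only a few calls per word, or fewer calls than there are words. The meaning of the explanation at such budgets is therefore a basic question.

We study it for the text version of LIME (Ribeiro et al., 2016). Given a document with $d$ distinct words, the method

1. creates $n$ copies of the document, each with a random set of words deleted;
2. evaluates the model on these copies;
3. regresses the outputs on the presence of each word, using a small ridge penalty and a kernel that favors lightly perturbed copies.

Mardaoui and Garreau (2021) proved that the resulting coefficients approach a vector $\beta^f$ as $n\to\infty$, and they interpreted this vector for trees and linear models. Their guarantee starts when $n$ is of order $d^9$. They name the dependence on $d$ as a main limitation, and more complex models as the next goal.

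The vector $\beta^f$ depends on the kernel, and it is not the Shapley value. Indeed, the choice of kernel is the accepted distinction between LIME and SHAP (Lundberg and Lee, 2017; Sarpong and Commey, 2026). We show that this distinction disappears on long documents.

**Contributions.** We assume nothing about the model except that it is bounded.

- When $n\le d$, **LIME computes the Shapley values up to the factor $n/d$, for every fixed bandwidth and penalty.** For any given word, polylogarithmically many samples suffice. When $n=d$, a single run recovers all Shapley values simultaneously.
- When $n>d$ and $n/d$ is bounded, **LIME computes an explicit semivalue that depends on $n/d$.** It leaves the Shapley value as soon as $n/d>1$, and reaches $\beta^f$ only as $n/d\to\infty$. Changing the budget can thus reverse the ranking of words with probability tending to one.
- We find **the worst-case error of one run, up to logarithmic factors**, throughout this range. It peaks at $n=d$.

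**Related work.** The closest work is Mardaoui and Garreau (2021), whose description of the algorithm we adopt. Garreau and von Luxburg (2020), Garreau and Mardaoui (2021) and Tan et al. (2023) analyze other versions of LIME, also by concentration around the limit $n\to\infty$. Karakaya and Ercetin (2026) study information-theoretic limits on recovering a sparse linear explanation from masked queries.

At the population level, the links between weighted least squares and values of games are classical (Charnes et al., 1988; Ruiz et al., 1998; Covert et al., 2021). Musco and Witter (2025) found that leverage score sampling for the Shapley regression draws the coalition size uniformly, which is essentially LIME's sampler. Their guarantee, like those of Chen et al. (2025) for regression estimators, uses the Shapley weights and at least of order $d\log d$ samples. Lin et al. (2022) estimate sparse Shapley values with $n<d$ by rescaling the features and running the Lasso. We do not propose a better Shapley estimator. Our finding is that unmodified LIME is one.

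Several ingredients come from high-dimensional regression. Interpolation is known to erase sample weights (Byrd and Lipton, 2019), and variance is known to peak at the interpolation threshold (Hastie et al., 2022). Our fixed-point equation has the form familiar from elliptical designs (El Karoui, 2009), and we follow El Karoui et al. (2013) in leaving out both samples and features. Bellec (2022), Patil and Du (2023) and Misiakiewicz and Saeed (2024) allow nonlinear responses, for Gaussian or similarly homogeneous designs. Here we need individual coordinates, rows of arbitrarily small variance, and a penalty that does not grow with $n$, including at $n=d$.

## 2 LIME for text data

Fix a model $f$ and a document $\xi$ with $d$ distinct words. A mask $z\in\{0,1\}^d$ specifies the words that are kept, and $|z|$ is their number. Let $g(z)$ be the output of the model on the masked document. With a TF-IDF embedding $\phi$, this is $f(\phi(x))$, where $x$ is the masked document, but the embedding is immaterial for our main results. We assume that $|g|\le M$.

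### 2.1 Sampling

LIME draws a number of deletions uniformly from $\{1,\dots,d\}$, and then a uniformly random set of words of that size. Independent repetitions give masks $z_1,\dots,z_n$.

### 2.2 Weights

A mask that keeps a fraction $p$ of the words is at cosine distance $1-\sqrt p$ from the full mask $\mathbf 1$. For a bandwidth $\nu>0$, its weight is
$$\pi(p)=\exp\Big(-\frac{(1-\sqrt p)^2}{2\nu^2}\Big).$$
We also set $w(p)=p(1-p)\pi(p)$.

### 2.3 Surrogate model

The explanation $(\hat\beta_1,\dots,\hat\beta_d)$ and the intercept $\hat\beta_0$ minimize
$$\sum_{i=1}^n\pi\Big(\frac{|z_i|}{d}\Big)\Big(g(z_i)-\beta_0-\sum_{j=1}^d\beta_jz_{ij}\Big)^2+\lambda_0\beta_0^2+\lambda\sum_{j=1}^d\beta_j^2. \tag{1}$$
Here $\lambda>0$ and $\lambda_0\in\{0,\lambda\}$, so the intercept may or may not be penalized. The defaults are $\nu=0.25$ and $\lambda=1$.

As in Mardaoui and Garreau (2021), all masks are random and there is no feature selection. Their vector $\beta^f$ is the solution of the unpenalized population version of (1).

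### 2.4 Shapley values

Let $\Delta_jg(z)$ be the value of $g$ with $z_j$ set to $1$, minus its value with $z_j$ set to $0$.

**Definition 1 (Marginal effect).** For $p\in[0,1]$, let $\delta_j(p)$ be the expectation of $\Delta_jg(z)$ when each word is kept independently with probability $p$.

By the formula of Owen (1972), the Shapley value of word $j$ is
$$\mathrm{Sh}_j=\int_0^1\delta_j(p)\,dp .$$
Averaging $\delta_j$ against another probability measure gives a *semivalue* (Dubey et al., 1981).

## 3 Main results

Set $\kappa=n/d$. Section 3.1 states that LIME concentrates around a deterministic vector $\beta^\kappa$, and Section 3.2 identifies this vector.

### 3.1 Concentration of $\hat\beta$

The size of the fluctuations is governed by
$$v=\frac{n}{d\,\big(|n-d|+\sqrt d\,\big)} .$$

**Theorem 1 (Concentration of $\hat\beta$).** *There is an absolute constant $K$ with the following property. For all $\nu,\lambda>0$ and $A\ge1$, there is $d_0$ such that, whenever*
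$$d\ge d_0\qquad\text{and}\qquad(\log d)^K\le n\le Ad,$$
*every model with $|g|\le M$ satisfies*
$$\max_{1\le j\le d}\ \mathbb E\big[(\hat\beta_j-\beta^\kappa_j)^2\big]\le(\log d)^KM^2v ,$$
*where $\beta^\kappa$ is given by Definition 2. If $n\ge d$, the same bound holds with the maximum inside the expectation.*

No other deterministic vector can give a better rate in the worst case.

**Theorem 2 (Optimality).** *Under the same conditions on $n$ and $d$, for every $j$ there is a model with values in $\{-M,M\}$ such that*
$$\operatorname{Var}(\hat\beta_j)\ge(\log d)^{-K}M^2v .$$

In particular, **more samples can make LIME less stable.** Up to logarithms, the worst-case standard deviation is $Md^{-1/2}$ at $n=d/2$, rises to $Md^{-1/4}$ at $n=d$, and returns to $Md^{-1/2}$ at $n=2d$.

We have not optimized $K$ or $d_0$, and $d_0$ grows quickly as $\nu$ decreases. The theorems describe long documents and do not provide numerical certificates for short ones.

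### 3.2 Expression of $\beta^\kappa$

For $0<\tau<\infty$, put
$$\ell_\tau(p)=\frac{\tau w(p)}{1+\tau w(p)},$$
and put $\ell_\infty=1$. The integral of $\ell_\tau$ over $[0,1]$ increases continuously from $0$ to $1$ with $\tau$.

**Definition 2 (Explanation at budget $\kappa$).** Let $\tau(\kappa)\in(0,\infty]$ be the solution of $\int_0^1\ell_\tau=\min(1,1/\kappa)$. Define
$$\rho_\kappa=\kappa\,\ell_{\tau(\kappa)},\qquad \beta_j^\kappa=\int_0^1\rho_\kappa(p)\,\delta_j(p)\,dp .$$
For $\kappa=\infty$, use the same integral with $\rho_\infty=w/\int_0^1 w$.

If $\kappa\le1$, then $\rho_\kappa$ is the constant $\kappa$, and therefore $\beta^\kappa=\kappa\,\mathrm{Sh}$. Theorem 1 gives the following statement.

**Corollary 1 (LIME computes Shapley values).** *Under the conditions of Theorem 1, if $n\le d$, then for every word $j$,*
$$\mathbb E\Big[\Big(\frac dn\,\hat\beta_j-\mathrm{Sh}_j\Big)^2\Big]\le(\log d)^KM^2\Big(\frac1n+\frac1{d-n+\sqrt d}\Big).$$
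*If $n=d$, then*
$$\mathbb E\Big[\max_{1\le j\le d}\big(\hat\beta_j-\mathrm{Sh}_j\big)^2\Big]\le\frac{(\log d)^KM^2}{\sqrt d}.$$

For $n<d$, the guarantee concerns each word separately. A simultaneous guarantee follows by taking coordinatewise medians over $O(\log d)$ independent runs.

For $\kappa>1$, the function $\rho_\kappa$ is a probability density, so $\beta^\kappa$ is a semivalue. The next result locates the two ends of this curve.

**Proposition 1 (From the Shapley value to $\beta^f$).** *For $d\ge2$ and $1<\kappa<\infty$,*
$$|\beta_j^\kappa-\mathrm{Sh}_j|\le4M\Big(1-\frac1\kappa\Big),\qquad |\beta^\kappa_j-\beta_j^\infty|\le\frac{M}{\kappa\int_0^1w},\qquad|\beta_j^\infty-\beta_j^f|\le\frac{C_\nu M}{\sqrt d}.$$

**Meaning for general models.** At every budget, $\beta_j^\kappa$ is a positive combination of the effects of inserting word $j$. It vanishes if the model ignores this word. It is nonnegative if inserting the word never lowers the output.

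**Locality.** We always have $\rho_\kappa\le\kappa$. Deletion rates below $h$ therefore receive mass at most $\kappa h$, whatever the bandwidth. **Shrinking the bandwidth cannot make the explanation local unless $n/d$ is large.**

### 3.3 Sketch of the proof

The *leverage* $h_i\in[0,1]$ of sample $i$ is the derivative of its fitted value with respect to its response. We isolate the column of word $j$ in the regression and show that
$$\hat\beta_j\approx\frac1d\sum_{i=1}^nh_i\,\Delta_jg(z_i). \tag{2}$$
Thus the kernel acts only through the leverages. We then show that a sample keeping a fraction $p$ of the words has leverage close to $\ell_{\tau(\kappa)}(p)$.

When $n\le d$, the surrogate nearly interpolates, and almost all leverages are close to one. Every sample then counts equally in (2). Since LIME draws the number of deletions uniformly, the resulting average is the Shapley value.

The main difficulty is to justify (2) for an arbitrary model near $n=d$. There the design is nearly singular, and the nonlinear part of $g$ is not independent noise. We use operator norm bounds obtained by cutting the design into blocks (Proposition 4), together with a bound on the training loss that holds for every response function (Lemma 4). Complete proofs are in the supplementary material.

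## 4 Expression of $\beta^\kappa$ for simple models

### 4.1 Decision trees

A tree built on the presence of words is a linear combination of products $g(z)=\prod_{k\in J}z_k$. For such a product, $\delta_j(p)=p^{|J|-1}$ if $j\in J$, and $\delta_j=0$ otherwise. Hence
$$\beta_j^\kappa=\mathbf 1_{j\in J}\int_0^1p^{|J|-1}\rho_\kappa(p)\,dp .$$

For $1<\kappa<\infty$, the density $\rho_\kappa$ is neither constant nor proportional to $w$. A density on $[0,1]$ is determined by its moments, so fixed trees distinguish $\beta^\kappa$ from both $\mathrm{Sh}$ and $\beta^\infty$. Consequently, **the Shapley regime ends exactly at $\kappa=1$, and no budget proportional to $d$ is consistent for $\beta^f$ on all models.**

The ranking itself can change. Let $\bar p_\kappa=\int_0^1p\rho_\kappa(p)\,dp$. Since $w(p)>w(1-p)$ for $1/2<p<1$, we have $\bar p_\kappa>1/2$ for every $\kappa>1$. Fix such a $\kappa$ and take
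$$g(z)=az_1+z_2z_3,\qquad 1/2<a<\bar p_\kappa .$$
At $n=d$, the first three coefficients tend to $(a,\frac12,\frac12)$. At $n=\lfloor\kappa d\rfloor$, they tend to $(a,\bar p_\kappa,\bar p_\kappa)$. By Theorem 1, with probability tending to one, word 1 is ranked first at the smaller budget and third at the larger one.

### 4.2 Linear models

Let $(\phi_1,\dots,\phi_d)$ be the normalized TF-IDF vector of $\xi$, so that $\sum_k\phi_k^2=1$. A linear model with coefficients $a\in\mathbb R^d$ gives
$$g(z)=\frac{\sum_ka_k\phi_kz_k}{\big(\sum_k\phi_k^2z_k\big)^{1/2}},\qquad g(0)=0 .$$

**Proposition 2 (Linear case).** *Let $\omega=\max_k\phi_k^2$ and $\gamma_\kappa=\int_0^1p^{-1/2}\rho_\kappa(p)\,dp$. For $0<\kappa\le\infty$,*
$$\big|\beta_j^\kappa-\gamma_\kappa a_j\phi_j\big|\le16\,\|\rho_\kappa\|_\infty\|a\|\,\omega\log(e/\omega).$$

The product form $a_j\phi_j$ was found by Mardaoui and Garreau (2021), with the approximate constant $1.36$. Proposition 2 shows that **the constant depends on the budget.** It equals $2\kappa$ for $\kappa\le1$. For $\kappa=\infty$, it is about $1.31$ at the default bandwidth, and it tends to $8/5$ as $\nu\to\infty$.

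## 5 Conclusion

The number of samples given to LIME is usually regarded as a precision parameter. For text data, it also determines which quantity is estimated. With at most one sample per word, this quantity is the Shapley value, up to a known factor. With more samples, the kernel gradually takes effect.

It remains to analyze feature selection in this regime, to describe the largest coordinate error of a single run when $n<d$, and to find the exact logarithmic factors.

---

# Supplementary material

## Organization of the supplementary material

Section A replaces LIME by a regression whose design has conditionally independent entries. Sections B and C study its design and its responses. Section D proves Theorems 1 and 2, and Section E proves Propositions 1 and 2. Two concentration tools, Lemmas 5 and 6, are collected in Section F.

**Notation.** By linearity we take $M=1$ in Sections A–D. Put $L=\log d$ and assume $L^3\le n\le Ad$. Constants $c,C>0$ may depend on $(\nu,\lambda,A)$, and $d$ is large in terms of these parameters. Norms are Euclidean or operator norms unless indicated.

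An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cL^2}$. We write $a\lesssim b$ if $a\le L^Kb$ for an absolute $K$, and $a\asymp b$ if also $b\lesssim a$. For random quantities, the inequality is required to hold w.o.p. Polynomially many such bounds can be used simultaneously. They also pass to expectations: our integrands are bounded by a power of $d$, and our target bounds are at least a negative power of $d$.

We use four deterministic scales:
$$m=|n-d|+\sqrt d,\qquad\varepsilon^2=\frac d{nm},\qquad\theta=\begin{cases}m&\text{if }n\le d,\\ d/m&\text{if }n\ge d,\end{cases}\qquad t=\frac n\theta .$$
Since $d\le n+m\le(2A+1)d$, we have $\varepsilon^2\asymp1/n+1/m$. One then checks that
$$\sqrt n+\frac nm\lesssim n\varepsilon,\qquad\varepsilon^2t=\frac d{m\theta}\gtrsim\frac1d,\qquad\frac\theta m\gtrsim\frac1d,\qquad\sqrt v=\kappa\varepsilon=\frac{\theta\varepsilon t}d. \tag{3}$$
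Replacing $n$ by $n-1$, or $d$ by $d-1$, changes these scales by bounded factors. We apply the results of Sections B and C to such submatrices without further comment.

## A An auxiliary regression

Draw $p_1,\dots,p_n$ independently and uniformly from $[0,1]$. Given these rates, draw independent entries $z_{ik}\sim\mathrm{Bernoulli}(p_i)$. Under this *mixture law*, $|z_i|$ is uniform on $\{0,\dots,d\}$, and $z_i$ is uniform given $|z_i|$.

LIME's law is therefore the mixture law conditioned on no mask being $\mathbf 1$. This event has probability $(1+1/d)^{-n}\ge e^{-A}$. Upper bounds on nonnegative expectations, and statements holding w.o.p., thus transfer to LIME. We work under the mixture law unless stated otherwise.

Set
$$\pi_i=\pi(p_i),\qquad w_i=w(p_i),\qquad x_i=\sqrt{\pi_i}\,(1,z_i),\qquad Y_i=\sqrt{\pi_i}\,g(z_i).$$
Let $X$ be the matrix with rows $x_i^\top$. Given the rates, its word entries are independent and lie in $[0,1]$, with variance $w_i$ in row $i$. Define
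$$\Lambda=\operatorname{diag}(\lambda_0,\lambda,\dots,\lambda),\qquad G=(X^\top X+\Lambda)^{-1},\qquad P=I-XGX^\top .$$
Let $\bar G$ be the $d\times d$ block of $G$ indexed by words, and put
$$\Theta=\operatorname{tr}\bar G,\qquad\sigma=\operatorname{diag}(\sqrt{w_i}),\qquad T=\sum_iw_iP_{ii}.$$
A superscript $(R)$ means that the rows in $R$ are removed, at least one row being left. A superscript $[J]$ means that the word columns in $J$ are removed.

We record some standard linear algebra. First,
$$u^\top Pu=\min_\beta\big\{\|u-X\beta\|^2+\beta^\top\Lambda\beta\big\}. \tag{4}$$
Thus $0\preceq P\preceq P^{[J]}\preceq I$. Also $\bar G\preceq\bar G^{(R)}\preceq I/\lambda$. Writing $X_R$ for a block of rows and $X_J$ for a block of columns, the Woodbury and Schur formulas give
$$P_{RR}=\big(I+X_RG^{(R)}X_R^\top\big)^{-1},\qquad G_{JJ}=\big(\lambda I+X_J^\top P^{[J]}X_J\big)^{-1}. \tag{5}$$
Next, $\operatorname{tr}P=n-d-1+\lambda_0G_{00}+\lambda\Theta$ and $0\le\lambda_0G_{00}\le1$, so
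$$|\operatorname{tr}P-\lambda\Theta-(n-d)|\le1. \tag{6}$$
Finally, for every $i$,
$$x_i^\top G^{(R)}x_i\le Cd. \tag{7}$$
To see this, choose $l\notin R$. Write $x_i=\sqrt{\pi_i/\pi_l}\,x_l+(0,u)$ with $\|u\|^2\le d$, and use $x_l^\top G^{(R)}x_l\le1$ and $\pi_l\ge\pi(0)$.

LIME uses the weights $\hat\pi_i=\pi(|z_i|/d)$ rather than $\pi_i$. The difference amounts to a small change in the response.

**Lemma 1 (Change of weights).** *The minimizer of (1) is $\hat\beta=GX^\top(Y-r)$, for a vector $r$ with $\|r\|\lesssim1$.*

*Proof.* Let $Z$ have rows $(1,z_i)$, let $y_i=g(z_i)$, and put $W=\operatorname{diag}(\pi_i)$ and $\hat W=\operatorname{diag}(\hat\pi_i)$. The normal equation $Z^\top\hat W(y-Z\hat\beta)=\Lambda\hat\beta$ gives the identity with
$$r=W^{-1/2}(W-\hat W)(y-Z\hat\beta).$$
Comparing with $\beta=0$ in (1) shows that $\|y-Z\hat\beta\|^2\le n/\pi(0)$. Lemma 5 gives $|\sqrt{|z_i|}-\sqrt{dp_i}|\lesssim1$. Since $\pi(p)$ is a Lipschitz function of $\sqrt p$, we get $\|W-\hat W\|\lesssim d^{-1/2}$. Hence $\|r\|\lesssim\sqrt{n/d}\lesssim1$. ∎

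## B The study of the design

### B.1 Individual rows

**Lemma 2 (Distribution of the rates).** *The following hold w.o.p.*

*(a) Each of $[1/4,1/3]$ and $[2/3,3/4]$ contains at least $n/20$ of the $p_i$.*

*(b) Simultaneously for all $s\ge d^{-2}$,*
$$\#\{i:w_i\le s\}\le\sum_i\min\Big(1,\frac s{w_i}\Big)\lesssim1+ns,\qquad\sum_i\min\Big(1,\sqrt{\frac s{w_i}}\Big)\lesssim1+n\sqrt s .$$

*Proof.* Part (a) is a Chernoff bound. We have $\mathbb P(w_i\le s)\le Cs$, so Chernoff bounds at dyadic values of $s$ give $\#\{i:w_i\le s\}\le C(ns+L^2)$ for all $s$, w.o.p. Summing over the $O(L)$ dyadic ranges of $w_i$ between $s$ and $1$ proves (b). ∎

By (5), $P_{ii}=1/(1+\alpha_i)$, where $\alpha_i=x_i^\top G^{(i)}x_i$.

**Lemma 3 (One row).** *We have $w_i\Theta\lesssim1+\alpha_i$. Moreover, if $b\gtrsim1/d$ is deterministic and $\|\bar G^{(i)}\|\lesssim b$, then*
$$\big|\sqrt{\alpha_i}-\sqrt{w_i\Theta}\big|\lesssim\sqrt{bd/n}.$$

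*Proof.* Write $x_l=\mu_l+u_l$, where $\mu_l=\sqrt{\pi_l}(1,p_l\mathbf 1)$, and put $H=(G^{(i)})^{1/2}$. Condition on the rates and on the rows other than $i$. The map $z_i\mapsto Hx_i$ is affine, with linear part of norm at most $\|\bar G^{(i)}\|^{1/2}\le\lambda^{-1/2}$. The conditional mean of $\|Hx_i\|^2$ is at least $w_i\Theta^{(i)}\ge w_i\Theta$. Lemma 5 gives the first claim.

The same lemma gives
$$\Big|\|Hu_i\|-\sqrt{w_i\Theta^{(i)}}\Big|\lesssim\sqrt b .$$
The matrix $\bar G^{(i)}-\bar G$ has rank at most one and lies between $0$ and $\bar G^{(i)}$. Hence $0\le\Theta^{(i)}-\Theta\lesssim b$. Since $d/n\ge1/A$, it remains to bound $\|H\mu_i\|$.

Average the vectors $(1,p_l\mathbf 1)$, $l\ne i$, over each of the two intervals of Lemma 2(a). The vector $(1,p_i\mathbf 1)$ is a combination of these two averages with bounded coefficients. Therefore $\mu_i=\sum_{l\neq i}a_l\mu_l$, where $a$ depends only on the rates and $\|a\|^2\le C/n$. Thus
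$$\mu_i=(X^{(i)})^\top a-\sum_{l\ne i}a_lu_l .$$
We have $\|H(X^{(i)})^\top\|\le1$. The last sum has intercept coordinate zero, and its norm is $\lesssim\sqrt d\,\|a\|$ by Lemma 5. It follows that
$$\|H\mu_i\|\lesssim n^{-1/2}\big(1+\sqrt{bd}\big)\lesssim\sqrt{bd/n}.\qquad∎$$

### B.2 Control of the traces

**Proposition 3 (Traces).** *We have*
$$\Theta\asymp\theta,\qquad T\lesssim t,\qquad\operatorname{tr}P\lesssim1+t,\qquad\mathbb E\operatorname{tr}P\lesssim t .$$
*If $n\ge d/2$, then also $T\gtrsim t$.*

*Proof.* We always have $\Theta\le d/\lambda$. If $n<d/2$, then (6) gives $\lambda\Theta\ge d/2-1$, so $\Theta\asymp d\asymp\theta$.

Suppose that $n\ge d/2$. Since $G_{kk}\ge1/(n+\lambda)$, we have $1\lesssim\Theta\lesssim n$. Lemma 3 with $b=1$ gives $P_{ii}\asymp1/(1+w_i\Theta)$. The two parts of Lemma 2 then yield
$$n/\Theta\lesssim T\le\operatorname{tr}P\lesssim n/\Theta .$$
In particular, $\Theta\operatorname{tr}P\asymp d$. By (6),
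$$(\operatorname{tr}P+\lambda\Theta)^2=(\operatorname{tr}P-\lambda\Theta)^2+4\lambda\Theta\operatorname{tr}P\asymp m^2 .$$
If $n\le d$, then $\lambda\Theta\ge\operatorname{tr}P-1$, so $\Theta\asymp m$. If $n\ge d$, then $\operatorname{tr}P\ge\lambda\Theta-1$, so $\operatorname{tr}P\asymp m$ and $\Theta\asymp d/m$. This proves $\Theta\asymp\theta$ and $T\gtrsim t$.

In all cases, the first claim of Lemma 3 now gives $P_{ii}\lesssim1/(1+w_i\theta)$. This implies $T\lesssim t$, and $\operatorname{tr}P\lesssim1+t$ by Lemma 2(b). Taking expectations,
$$\mathbb E\operatorname{tr}P\lesssim n\int_0^1\frac{dp}{1+\theta w(p)}\lesssim t.\qquad∎$$

### B.3 Control of the operator norms

**Proposition 4 (Operator norms).** *We have $\|\bar G\|\lesssim\theta/m$ and $\|\sigma P\sigma\|\lesssim\varepsilon^2t$.*

*Proof.* For any partition of its indices, the norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. We choose blocks to which Lemma 6 applies.

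*Case $n\ge d$.* Here $\varepsilon^2t=1$, so the second bound is immediate. By Proposition 3, there is a deterministic $s\asymp m$ such that $T\ge s$ w.o.p. Partition the words into $\lesssim d/m$ blocks $J$ of size at most $s/L^2$.

Fix $J$, and condition on the rates and the other columns. The vectors $(P^{[J]})^{1/2}X_{\{k\}}$, $k\in J$, are independent and have norm at most $\sqrt n$. Each has total variance $\sum_iw_iP^{[J]}_{ii}\ge T$. On the event that this variance is at least $s$, Lemma 6 and (5) give $\|G_{JJ}\|\le16/s$ w.o.p. Summing over the blocks gives $\|\bar G\|\lesssim d/m^2=\theta/m$.

*Case $n\le d$.* Here $\theta/m=1$, so the first bound is immediate. Choose a deterministic $s\asymp m$ such that $\Theta\ge s$ w.o.p., and put $u_k=2^kL^2/s$.

The rows with $w_i\le u_0$ form one block of $\sigma P\sigma$, whose norm is at most $u_0\lesssim1/m$. For each $k\ge0$ with $u_k\le1$, split the rows with $u_k<w_i\le2u_k$ into blocks $R$ of size at most $\min(2^k,n/2)$. By Lemma 2(b), this requires $\lesssim1+n/m$ blocks for each of the $O(L)$ values of $k$.

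Fix such an $R$, and condition on the rates and the other rows. The vectors $(G^{(R)})^{1/2}x_i$, $i\in R$, are independent, and their norms are bounded by (7). They are affine in $z_i$, with linear part of norm at most $\lambda^{-1/2}$. On the event $\Theta^{(R)}\ge s$, each has total variance $w_i\Theta^{(R)}\ge u_ks=2^kL^2$. Lemma 6 and (5) give $\|P_{RR}\|\le16/(u_ks)$ w.o.p., so $\|(\sigma P\sigma)_{RR}\|\le32/s$. Summing,
$$\|\sigma P\sigma\|\lesssim\frac{1+n/m}m\lesssim\frac d{m^2}=\varepsilon^2t.\qquad∎$$

### B.4 Computation of the leverages

**Proposition 5 (Leverages).** *Let $\tau\in(0,\infty]$ be deterministic, with $|n\int_0^1\ell_\tau-\min(n,d)|\le1$. Then*
$$\sum_i\big|\Theta w_iP_{ii}-\ell_\tau(p_i)\big|\lesssim n\varepsilon,\qquad\big|\Theta(\lambda+T)-d\big|\lesssim n\varepsilon .$$

*Proof.* Proposition 4, applied with $n-1$ rows, allows $b=\theta/m$ in Lemma 3. Hence there is a deterministic $\varepsilon'\asymp\varepsilon$ such that, w.o.p., $|\sqrt{\alpha_i/\Theta}-\sqrt{w_i}|\le\varepsilon'$ for all $i$. Put
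$$\eta_i=\frac{|\alpha_i-w_i\Theta|}{1+\alpha_i}.$$
By Lemma 3, $\eta_i\lesssim1$. If $\sqrt{w_i}\ge2\varepsilon'$, then $\alpha_i\ge w_i\Theta/4$ and $\eta_i\le10\varepsilon'/\sqrt{w_i}$. Lemma 2(b) with $s=\varepsilon^2$ therefore gives $\sum_i\eta_i\lesssim n\varepsilon$.

Any two of the three numbers
$$\Theta w_iP_{ii}=\frac{w_i\Theta}{1+\alpha_i},\qquad1-P_{ii}=\frac{\alpha_i}{1+\alpha_i},\qquad\ell_\Theta(p_i)=\frac{w_i\Theta}{1+w_i\Theta}$$
differ by at most $\eta_i$. Comparing the first two and using (6) proves the second claim.

For the first claim, it remains to replace $\ell_\Theta$ by $\ell_\tau$. Since $\ell_\tau$ is monotone in $\tau$,
$$\sum_i|\ell_\Theta(p_i)-\ell_\tau(p_i)|=\Big|\sum_i\ell_\Theta(p_i)-\sum_i\ell_\tau(p_i)\Big| .$$
By Hoeffding's inequality, $|\sum_i\ell_\tau(p_i)-\min(n,d)|\lesssim\sqrt n$. The sum $\sum_i\ell_\Theta(p_i)$ is within $\sum_i\eta_i$ of $n-\operatorname{tr}P$. Finally,
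$$|n-\operatorname{tr}P-\min(n,d)|\lesssim1+n/m .$$
This follows from $\operatorname{tr}P\lesssim1+t$ when $n\le d$, and from (6) and $\Theta\lesssim d/m$ when $n\ge d$. We conclude with (3). ∎

## C The study of the responses

The next lemma says that, on average, no function of the sample is harder to fit than the same values with independent random signs. Its proof uses the classical fact that a power series in an inner product, with nonnegative coefficients, is a positive semidefinite kernel (Schoenberg, 1942).

**Lemma 4 (Training loss).** *For any responses such that the pairs $(x_i,Y_i)$ are i.i.d. and $|Y_i|\le1$,*
$$\mathbb E[Y^\top PY]\le\mathbb E\sum_iP_{ii}Y_i^2\le\mathbb E\operatorname{tr}P .$$

*Proof.* By symmetry, it suffices to show that $\mathbb E[P_{12}Y_1Y_2]\le0$. Condition on all other rows and put $G'=G^{(\{1,2\})}$. For $i=1,2$, define
$$a_i=x_i^\top G'x_i,\qquad u_i=\frac{(G')^{1/2}x_i}{\sqrt{1+a_i}} .$$
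Inverting the $2\times2$ matrix in (5) gives
$$P_{12}=-\frac1{\sqrt{(1+a_1)(1+a_2)}}\sum_{k\ge0}\langle u_1,u_2\rangle^{2k+1}.$$
The series converges uniformly by (7). The first two pairs are conditionally i.i.d., so the conditional expectation of $P_{12}Y_1Y_2$ equals
$$-\sum_{k\ge0}\bigg\|\,\mathbb E\bigg[\frac{Y_1\,u_1^{\otimes(2k+1)}}{\sqrt{1+a_1}}\ \bigg|\ G'\bigg]\bigg\|^2\le0.\qquad∎$$

## D The study of $\hat\beta$

### D.1 Isolating one word

Fix a word $j$, and let $\chi$ be its column in $X$. **In Sections D.1–D.3, the symbols $P$, $\Theta$ and $T$ refer to the design without this column.** Let $\mathbb E_j$ denote expectation given the rates and the other columns. Decompose
$$\chi=\bar\chi+e,\qquad Y=\bar Y+De,$$
where $\bar\chi=\mathbb E_j\chi$, $\bar Y=\mathbb E_jY$ and $D=\operatorname{diag}(\Delta_jg(z_i))$.

The second identity is exact, because any function of one binary variable is affine. The matrix $D$ does not depend on column $j$, and $\|D\|\le2$. Conditionally, the $e_i$ are independent and centered, with variance $w_i$ and $|e_i|\le1$.

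By Lemma 1, $\hat\beta$ is the ridge solution for the response $Y-r$. Minimizing first over the other coordinates, by (4), gives
$$\hat\beta_j=\frac{\chi^\top P(Y-r)}{\lambda+\chi^\top P\chi}. \tag{8}$$
Define
$$T_D=\sum_iw_iP_{ii}D_{ii},\qquad U=\chi^\top P(Y-r)-T_D,\qquad U'=\chi^\top P\chi-T .$$

Apply Proposition 5 to the design with $d-1$ words, taking $\tau=\tau(n/d)$. The variables $\ell_\tau(p_i)D_{ii}$ are bounded and i.i.d., and their sum has mean $d\beta_j^\kappa$. Hoeffding's inequality and Proposition 5 give
$$|\Theta T_D-d\beta_j^\kappa|+|\Theta(\lambda+T)-d|\lesssim n\varepsilon .$$
Since $|\beta_j^\kappa|\le2$, it follows that $|T_D-\beta_j^\kappa(\lambda+T)|\lesssim\varepsilon t$.

We also have $n\varepsilon/d=\sqrt v\le\sqrt A\,d^{-1/4}$, so $\lambda+T\gtrsim d/\theta$. Lemma 5 gives $\|P^{1/2}\chi\|\ge\sqrt T-L$ w.o.p. The denominator in (8) is therefore $\gtrsim d/\theta$, and
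$$|\hat\beta_j-\beta_j^\kappa|\lesssim\frac\theta d\big(|U|+|U'|+\varepsilon t\big). \tag{9}$$

We need one more estimate:
$$\bar\chi^\top P\bar\chi\lesssim\varepsilon^2t. \tag{10}$$
Let $\tilde\chi$ be the average of the other $d-1$ word columns. By (4), $\tilde\chi^\top P\tilde\chi\le\lambda/(d-1)$. Bernstein's inequality gives $|\bar\chi_i-\tilde\chi_i|\lesssim\sqrt{w_i/d}+1/d$. We can thus write $\bar\chi-\tilde\chi=\sigma u+u'$, with $\|u\|^2\lesssim1$ and $\|u'\|^2\lesssim1/d$. Hence $\bar\chi^\top P\bar\chi\lesssim\|\sigma P\sigma\|+1/d$, and (10) follows from Proposition 4 and (3).

### D.2 Proof of Theorem 1 for one word

By (9) and (3), it suffices to prove that $\mathbb E[U^2]+\mathbb E[U'^2]\lesssim\varepsilon^2t^2$. Write
$$U=(e^\top PDe-T_D)+e^\top P\bar Y+\bar\chi^\top PY-\chi^\top Pr .$$
Put $\Gamma=\|\sigma P\sigma\|+\bar\chi^\top P\bar\chi$. Then $\Gamma\lesssim\varepsilon^2t$ and $P\sigma^2P\preceq\Gamma P$.

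The first term is a centered quadratic form. Using $\mathbb E_je_i^4\le w_i\le1$, we obtain
$$\mathbb E_j(e^\top PDe-T_D)^2\le C\sum_{i,l}w_iP_{il}^2=C\operatorname{tr}(P\sigma^2P)\le C\,\Gamma\operatorname{tr}P .$$
The next two terms satisfy
$$\mathbb E_j(e^\top P\bar Y)^2=\bar Y^\top P\sigma^2P\bar Y\le\Gamma\,\mathbb E_j[Y^\top PY],\qquad(\bar\chi^\top PY)^2\le\Gamma\,Y^\top PY .$$
For the last term, Lemma 1 gives $(\chi^\top Pr)^2\lesssim\|P\chi\|^2$. Since $\|P\|\le\operatorname{tr}P$,
$$\mathbb E_j\|P\chi\|^2=\operatorname{tr}(P\sigma^2P)+\|P\bar\chi\|^2\le2\Gamma\operatorname{tr}P .$$
Lemma 4 and Proposition 3 now yield
$$\mathbb E[U^2]\lesssim\varepsilon^2t\ \mathbb E\big[\operatorname{tr}P+Y^\top PY\big]\lesssim\varepsilon^2t^2 .$$
The variable $U'$ is the special case $g(z)=z_j$, $r=0$ of the same expression, so it obeys the same bound. ∎

### D.3 Proof of Theorem 1 for all words

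Assume $n\ge d$. Then $\varepsilon^2t=1$, $t\ge1$ and $\theta\sqrt t/d=\sqrt v$. By Lemma 5, Proposition 3 and (10), we have $\|P^{1/2}\chi\|\lesssim\sqrt t$.

Each $u\in\{\chi,\chi+Y,\chi-Y\}$ is affine in $(z_{ij})_{i\le n}$, with linear part of norm at most $3$. Lemma 5 gives
$$\big|u^\top Pu-\mathbb E_j[u^\top Pu]\big|\lesssim1+\|P^{1/2}u\| .$$
The conditional means that we need are
$$\mathbb E_j[\chi^\top P\chi]=T+\bar\chi^\top P\bar\chi,\qquad\mathbb E_j[\chi^\top PY]=T_D+\bar\chi^\top P\bar Y.$$
By (10), Jensen's inequality and Lemma 5,
$$|\bar\chi^\top P\bar Y|\lesssim\|P^{1/2}\bar Y\|\lesssim1+\|P^{1/2}Y\| .$$
Also $|\chi^\top Pr|\lesssim\sqrt t$. Polarization therefore gives
$$|U|+|U'|\lesssim\sqrt t+\|P^{1/2}Y\| . \tag{11}$$

Let $P_*$ be the residual matrix of the full design, which does not depend on $j$. By (4) and Lemma 1,
$$\|P^{1/2}(Y-r-\hat\beta_j\chi)\|\le\|P_*^{1/2}(Y-r)\| .$$
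Hence $\|P^{1/2}Y\|\lesssim\|P_*^{1/2}Y\|+\sqrt t\,(1+|\hat\beta_j|)$. Combining this with (9) and (11),
$$|\hat\beta_j-\beta_j^\kappa|\lesssim\sqrt v\,\Big(1+|\hat\beta_j|+t^{-1/2}\|P_*^{1/2}Y\|\Big).$$
Since $|\beta_j^\kappa|\le2$ and $\sqrt v\le\sqrt A\,d^{-1/4}$, the term $|\hat\beta_j|$ can be absorbed. A union bound over the words gives
$$\max_j(\hat\beta_j-\beta_j^\kappa)^2\lesssim v\,\big(1+Y^\top P_*Y/t\big).$$
By Lemma 4 and Proposition 3, the right-hand side has expectation $\lesssim v$. ∎

### D.4 Proof of Theorem 2

Write $(\hat\beta_1,\dots,\hat\beta_d)=By$, where $y_i=g(z_i)$ and the $d\times n$ matrix $B$ depends only on the masks.

**Reduction to $B$.** Work under LIME's law, and put $B_j(z)=\sum_{i:z_i=z}B_{ji}$. Equal masks give equal columns of $B$, so $\sum_zB_j(z)^2\ge\sum_iB_{ji}^2$.

Let $B'$ come from an independent run, and let the values of $g$ be independent uniform signs. A given mask is absent from the second run with probability at least $(1-1/d)^n\ge c$. Therefore
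$$2\,\mathbb E_g\operatorname{Var}(\hat\beta_j\mid g)=\mathbb E\sum_z\big(B_j(z)-B_j'(z)\big)^2\ge c\,\mathbb E\sum_iB_{ji}^2=\frac cd\,\mathbb E\|B\|_F^2,$$
where the last equality uses the symmetry between words. It suffices to show that the right-hand side is $\gtrsim v$. Fix a large absolute constant $K_0$, exceeding the exponents in Propositions 3 and 4.

**Away from the transition.** Suppose that $m\ge d/L^{5K_0+2}$, so that $v\lesssim\kappa^2/n$. For $g(z)=z_j$, we have $\beta_j^\kappa=\min(1,\kappa)$. If $n$ exceeds a large enough power of $L$, Section D.2 gives $\mathbb E\hat\beta_j^2\ge c\kappa^2$. Since $\hat\beta_j^2\le n\sum_iB_{ji}^2$, the claim follows.

**Near the transition.** Suppose that $m<d/L^{5K_0+2}$, so that $v\asymp1/m$. We show that $\|B\|_F^2\gtrsim d/m$ w.o.p., for which we may return to the mixture law.

The matrix $S=\bar G^{-1}-\lambda I$ satisfies
$$\beta^\top S\beta=\min_{\beta_0}\Big\{\sum_i\pi_i(\beta_0+\beta^\top z_i)^2+\lambda_0\beta_0^2\Big\}.$$
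Define $\hat S$ in the same way with the weights $\hat\pi_i$. Then $\pi(0)S\preceq\hat S\preceq S/\pi(0)$. The number of eigenvalues of $\hat S$ in $[0,1]$ is thus at most $C\Theta$. Since $\theta\le m$, it is at most $L^{K_0}m$ w.o.p.

Put $k=\lceil L^{3K_0+1}m\rceil$ and $k'=\lceil2L^{2K_0}k\rceil\le d$. Append independent rows to obtain nested designs with $d+k$ and $d+k'$ rows. Call their word blocks $\bar G^+$ and $\bar G^{++}$, and put $H=\bar G^+-\bar G^{++}$. Then $0\preceq H\preceq\bar G^+\preceq\bar G$ and $\operatorname{rank}H\le k'$. By Propositions 3 and 4, w.o.p.,
$$\operatorname{tr}H\ge\frac d{2L^{K_0}k},\qquad\|H\|\le\frac{L^{K_0}d}{k^2}.$$

The eigenvalues of $H$ below $\operatorname{tr}H/(2k')$ contribute at most half of its trace. So $H$, and hence $\bar G$, has at least $k/(4L^{2K_0})$ eigenvalues that are $\gtrsim d/m^2$. Correspondingly, $\hat S$ has at least this many eigenvalues that are $\lesssim m^2/d$. After discarding those in $[0,1]$, at least $m+1$ remain. Thus $\hat S(\hat S+\lambda I)^{-2}$ has at least $m+1$ eigenvalues that are $\gtrsim d/m^2$.

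Finally, use the weights $\hat\pi_i$ to form the matrix $\hat X$ of word columns and the residual matrix $P_0$ of the intercept alone. Then
$$\hat S=\hat X^\top P_0\hat X,\qquad B=(\hat S+\lambda I)^{-1}\hat X^\top P_0\hat W^{1/2},$$
and so
$$BB^\top\succeq\pi(0)\,(\hat S+\lambda I)^{-1}\hat X^\top P_0^2\hat X(\hat S+\lambda I)^{-1}.$$
The matrix $P_0-P_0^2$ has rank at most one. The right-hand side is therefore positive semidefinite and differs from $\pi(0)\hat S(\hat S+\lambda I)^{-2}$ by a matrix of rank at most one. By interlacing, $\|B\|_F^2\gtrsim m\cdot d/m^2=d/m$. ∎

## E The study of $\beta^\kappa$

**Proof of Proposition 1.** We use $|\delta_j|\le2M$, and the identity $\|\rho-\rho'\|_1=2\int(\rho'-\rho)_+$ for probability densities. Write $\tau=\tau(\kappa)$. Since $\rho_\kappa\ge\ell_\tau$,
$$\|\rho_\kappa-1\|_1\le2\int_0^1(1-\ell_\tau)=2(1-1/\kappa).$$
This proves the first bound.

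Next, $\tau w/(1+\tau/4)\le\ell_\tau\le\tau w$. Hence $\rho_\kappa\ge\rho_\infty/(1+\tau/4)$ and $\tau/(1+\tau/4)\le1/(\kappa\int w)$. It follows that $\|\rho_\kappa-\rho_\infty\|_1\le1/(2\kappa\int w)$, which proves the second bound.

For the third, put $q=|z|/d$ and $u=z-q\mathbf 1$. Write the word part of $\beta^f$ as $\beta^\circ+(b/d)\mathbf 1$, with $\beta^\circ\perp\mathbf 1$. Given $q$, the vector $u$ is centered, and its covariance is $\frac d{d-1}q(1-q)$ times the projection on $\mathbf 1^\perp$. The population regression therefore splits into two parts. The number $b$ is the slope of a weighted regression of $g$ on $q$, so $|b|\le C_\nu M$. The other part gives
$$\beta_j^\circ=\frac{d-1}d\cdot\frac{\mathbb E[\pi(q)(z_j-q)g(z)]}{\mathbb E[w(q)]}.$$

Both integrands vanish at $z=\mathbf 1$, so the ratio can be computed under the mixture law. There, $\mathbb E|\sqrt q-\sqrt p|\le d^{-1/2}$. Replacing $q$ by $p$ changes the numerator by at most $C_\nu M/\sqrt d$ and the denominator by at most $C_\nu/\sqrt d$. Both denominators are bounded below in terms of $\nu$. We conclude with
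$$\mathbb E[\pi(p)(z_j-p)g(z)\mid p]=w(p)\,\delta_j(p).\qquad∎$$

**Proof of Proposition 2.** By Cauchy–Schwarz, $|g|\le\|a\|$. Let $g_0$ be the value of $g$ with $z_j$ set to $0$, and let $Q=\phi_j^2+\sum_{k\ne j}\phi_k^2z_k$. Then
$$\Delta_jg=\frac{a_j\phi_j}{\sqrt Q}-g_0\Big(1-\sqrt{1-\phi_j^2/Q}\Big).$$
The last term is at most $\|a\|\omega/Q$ in absolute value.

Keep each word with probability $p\ge\omega$. Then $p\le\mathbb EQ\le p+\omega$ and $\operatorname{Var}Q\le p\omega$. Hence
$$\mathbb E|Q-p|\le2\sqrt{p\omega},\qquad\mathbb P(Q<p/2)\le4\omega/p.$$
On $\{Q\ge p/2\}$, we have $|Q^{-1/2}-p^{-1/2}|\le|Q-p|\,p^{-3/2}$. On the complement, $|\Delta_jg-a_j\phi_jp^{-1/2}|\le3\|a\|$. Since $|a_j\phi_j|\le\|a\|\sqrt\omega$, these bounds give
$$\big|\delta_j(p)-a_j\phi_jp^{-1/2}\big|\le16\|a\|\omega/p .$$
The integral of the left-hand side over $[0,\omega]$ is at most $4\|a\|\omega$. Integrating against $\rho_\kappa$ finishes the proof. ∎

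## F Technical results

**Lemma 5 (Concentration of norms).** *Let $\zeta$ have independent coordinates in $[0,1]$. Let $F$ be an affine map whose linear part has norm at most $b>0$. There are absolute constants $c,C$ such that, for all $u\ge0$,*
$$\mathbb P\Big(\Big|\|F(\zeta)\|-\big(\mathbb E\|F(\zeta)\|^2\big)^{1/2}\Big|>bu\Big)\le Ce^{-cu^2}.$$

*Proof.* By Talagrand (1996, Theorem 6.6), a convex $b$-Lipschitz function of $\zeta$ deviates from its median by more than $bu$ with probability at most $4e^{-u^2/16}$. Apply this to $\|F\|$. Integrating the tail shows that its median and its root mean square differ by at most $Cb$. ∎

**Lemma 6 (Small Gram matrices).** *Let $\zeta_1,\dots,\zeta_q$ be vectors whose coordinates are all independent and lie in $[0,1]$. Let $V_l=F_l(\zeta_l)$, where each $F_l$ is affine with linear part of norm at most $C$. Suppose that*
$$\|V_l\|\le d\ \text{ almost surely},\qquad\mathbb E\|V_l-\mathbb EV_l\|^2\ge s,\qquad1\le q\le s/L^2 .$$
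*Then, w.o.p., the Gram matrix of $V_1,\dots,V_q$ is at least $(s/16)I$.*

*Proof.* Fix a unit vector $a\in\mathbb R^q$. The sum $\sum_la_lV_l$ is affine in $(\zeta_1,\dots,\zeta_q)$, with linear part of norm at most $C$. By independence, its mean squared norm is at least $s$. By Lemma 5, its norm is at least $\sqrt s/2$, except with probability $Ce^{-cs}$.

Take a net of the unit sphere with mesh $1/(4d\sqrt q)$. Since $q\le s\le d^2$, it can be chosen with at most $e^{CqL}\le e^{Cs/L}$ points. As $s\ge L^2$, the lower bound holds w.o.p. on the whole net. The map $a\mapsto\|\sum_la_lV_l\|$ is $d\sqrt q$-Lipschitz, so it is at least $\sqrt s/2-1/4\ge\sqrt s/4$ on the whole sphere. ∎
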